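# Camouflaged Gifts: Limits of Gift Refusal for Tabular REINFORCE Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Gift refusal is meant to stop an agent from settling into a gift-supported role before it has earned any reward itself. We determine how much refusal can achieve for a two-action tabular REINFORCE learner with no baseline or entropy bonus. The learner receives one gift per episode from a strategic giver who observes its policy and refusal weight. Suppose a refusal rule has regret $O(f(T))$ in one fixed cooperation task, where $f$ is sublinear and regular. If the policy does not read the weight, the giver can keep the learner from a reward $L$ steps away for a time given by $L-O(\log L)$ iterations of $f^{-1}$. Meanwhile, the rewards and gifts look like those of the cooperation task. Annealing the weight reaches the reward within $L+O(\log L)$ iterations against every giver. Regret $T^\beta$ therefore costs $\exp(\beta^{-L\pm O(\log L)})$ episodes, although $2^{O(L)}$ suffice without gifts. The delay remains at least doubly exponential if the logits are affine in the episode's weight. Separate parameters for full refusal reduce it to $2^{\Theta(L)}$.

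## 1 Introduction

In mixed-motive multi-agent reinforcement learning, gifts let one agent pay another for work that benefits the group [2, 3, 4]. In Cleanup, for example, harvesters may pay a neighbor to clean the river. Byeon et al. [1] observed that this neighbor can settle into cleaning before it has picked a single apple, which they call *gift over-reliance*. Their remedy, AGiR, multiplies incoming gifts by a weight computed from the agent's own rewards and gifts.

The theory in [1] covers the stationarity of this weight and one policy update in the Prisoner's Dilemma. It does not bound the time until the first harvest. Refusing everything keeps that time at its gift-free value, but it also ends cooperation. We therefore ask how soon a refusal rule can guarantee a first harvest if it must still learn to cooperate at a given rate.

We give three results for a two-action tabular REINFORCE learner facing a strategic giver. (1) For policies that ignore the weight, we prove a lower bound for all refusal rules, including randomized rules with unlimited memory. (2) We match it with an annealing schedule, in every two-action environment with the reward at the same distance. (3) For policies that read the episode's weight, we show that at polynomial regret the parametrization makes the difference between singly and doubly exponential delay.

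## 2 Background and Related Works

**Gifting and Refusal.** In [1], an agent learns from its extrinsic reward, minus its outgoing gifts, plus $w$ times its incoming gifts. The weight $w\in[0,1]$ may be any function of its reward and gift history, and it is also an input to the policy. Our giver adapts to the recipient's learning, as learned incentive functions do [3].

**Exploration of Policy Gradient Methods.** Under softmax REINFORCE [5], repeatedly reinforcing one action leaves the others with probability $\Omega(1/t)$ [6]. Lemma A.2 is a two-action version of this fact. With fixed rewards, the method converges for every constant step size, both in bandits [7] and in finite-horizon MDPs [8]. The closest lower bound is that of Li et al. [9], who show that exact softmax policy gradient can need a time doubly exponential in the effective horizon. Their rewards and step size are fixed. Here the rewards are strategic, and the refusal rule can adapt the effective step size to all past rewards. We know of no earlier trade-off between regret and exploration time that covers all such rules.

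**Ideas Used in the Constructions.** Our environment is a combination lock [10]. Leading a learner to distant states and teaching it there first is an idea from reward poisoning [11]. Attacks that preserve the law of the victim's observations appear in [12]. The rule in Theorem 4.6 combines forced exploration [13] with policies indexed by a reward weight [1, 14].

## 3 Methodology

### 3.1 Motivation: Gates in Series

Suppose the way to an orchard passes through $L$ gates, and the agent can turn back at each. A learner with regret $f$ that is paid for $N$ episodes to turn back at a gate passes it about $f(N)$ times. If this held at every gate, about $f^{\circ L}(T)$ of the first $T$ episodes would reach the orchard.

Two obstacles separate this heuristic from a proof. Deep gates may be reached only after the weight has become too small to train them. The rule may also notice the manipulation and refuse everything. Our giver handles the first by training the deepest gates first, and the second by imitating an honest partner.

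### 3.2 Problem Statement

**Environment.** We follow one learner in a finite episodic MDP with two actions per state. No state is visited twice in an episode. Only one terminal state, the *orchard*, yields extrinsic reward. The orchard is *at distance $L$* if there are states $s_1,\dots,s_{L+1}$ such that:

- $s_1$ has initial probability at least $1/4$, and $s_{L+1}$ is the orchard;
- for each $j\le L$, some action leads from $s_j$ to $s_{j+1}$ with probability at least $1/4$.

The *lock-in time* $\tau$ is the first episode that reaches the orchard.

**Rule and Giver.** Before episode $t$, a *refusal rule* chooses $w_t\in[0,1]$ from past weights, extrinsic rewards, gifts and private randomness. It may depend on $L$. At the end of the episode, the giver sends a gift $G_t\in[-1,1]$. The giver observes the policy, the weights and the trajectories. Episodes are padded to a common length, so the timing of gifts carries no information. The learner sends no gifts before its first harvest.

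**Learner.** The log-odds between the two actions at $s$ are $\langle\theta_s,\chi(w_t)\rangle$, where $\chi:[0,1]\to\mathbb R^d$ is fixed and initially $\theta_s=0$. The policy is *refusal-blind* if $\chi\equiv1$. Fix $\eta\in(0,1]$. Until the first harvest, REINFORCE on the shaped return updates each visited pair $(s,a)$ by
$$\theta_s\leftarrow\theta_s+h_t\nabla_{\theta_s}\log\pi(a\mid s,w_t),\qquad h_t=\eta w_tG_t .$$
We say that $a$ is *reinforced with step $h_t$*. The refusal-blind learner is the episodic version of the logistic learner analyzed in [1].

**Cooperation.** The *reference task* has one state and no extrinsic reward. Cleaning earns a gift of $1$ with probability $1/2$, and idling earns nothing. The *regret* $\mathrm{Reg}(T)$ of a rule is the expected number of idle episodes $t\le T$ in this task. Our lower bounds assume nothing else about the rule.

### 3.3 Camouflaged Gifting Mechanism

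The *corridor* has gates $1,\dots,L$. At each gate the agent either passes to the next gate or turns back, which ends its decisions for that episode. Passing gate $L$ reaches the orchard. An episode starts at gate $1$ with probability $1/4$, and otherwise in a side state that leads nowhere. Without gifts, $\mathbb E\tau=2^{L+2}$.

In the reference task, a gift implies that the agent cleaned, and the absence of a gift implies no update. The idle probability $x_t$ is therefore a function of $w_t$ and the earlier *stream* $(w_i,G_i)_{i<t}$. Our giver evaluates this function on the actual stream and sets $\mu_t=(1-x_t)/2$. For the policies in Theorems 4.2 and 4.5 we have $x_t\le1/2$, so $\mu_t\in[1/4,1/2]$.

In each episode, the giver selects a set of corridor trajectories and pays $1$ for them. Let $p_t\le1/4$ be the probability of this set. In the side state it pays $1$ with probability $\frac43(\mu_t-p_t)\in[0,1]$. All other gifts are zero. Then
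$$\Pr(G_t=1\mid\text{entire past},\,w_t)=\mu_t. \tag{1}$$
We call such a giver *camouflaged*. If the orchard's reward is set to zero, induction on (1) shows that the stream has exactly its law in the reference task. This remains true conditionally on any private random choices that the giver makes in advance.

## 4 Theoretical Analysis

We first treat refusal-blind policies and then policies that read the weight. All statements are for sufficiently large $L$. Constants may depend on $\eta$, $\chi$ and the regret bound, but not on $L$ or otherwise on the rule.

**Assumption 4.1 (Regular Regret).** We have $f(T)=\int_0^T dt/v(t)$, where $v\ge1$ is nondecreasing and concave. For some $b\in(0,1)$ and $T_0$,
$$f(MT)\le M^bf(T)\qquad\text{for all }M\ge1,\ T\ge T_0.$$

Write $F=f^{-1}$, and let $F^{\circ k}$ be its $k$-fold iterate. For $0<\beta<1$, the choice $v(t)=(1+t)^{1-\beta}$ gives $f(T)=\Theta(T^\beta)$. The choice $v(t)=1+t$ gives $f(T)=\log(1+T)$.

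**Theorem 4.2 (Lower Bound for Every Rule).** *Let the policy be refusal-blind and let Assumption 4.1 hold. For every rule with $\mathrm{Reg}(T)\le Kf(T)$ for all $T\ge1$, a camouflaged giver in the corridor achieves*
$$\Pr\big(\tau>F^{\circ m}(L)\big)\ge1-1/L,\qquad m=L-O(\log L).$$

*Proof.* See Appendix A.2.

**Theorem 4.3 (Annealing Is Optimal).** *Let the policy be refusal-blind and let Assumption 4.1 hold. The rule*
$$w_t=\frac{v(t)-v(t-1)}{v(1)-v(0)}$$
*has regret $O(f(T))$. In every environment with the orchard at distance $L$, and against every giver,*
$$\Pr\big(\tau\le F^{\circ m}(L)\big)\ge1-1/L,\qquad m=L+O(\log L).$$

*Proof.* See Appendix A.3.

In the worst case, adapting the weight to the history therefore saves at most $O(\log L)$ of about $L$ iterations. We next let the policy read the weight.

**Assumption 4.4 (Shared Parameters).** The map $\chi$ is $\Lambda$-Lipschitz, $\|\chi(w)\|\le1$, and $\langle\chi(w),\chi(w')\rangle\ge\kappa>0$ for all $w,w'$.

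This covers logits that are affine in the weight, with $\chi(w)=(1,w)/\sqrt2$.

**Theorem 4.5 (Shared Parameters).** *Let Assumption 4.4 hold and let $0<\beta<1$. There is $c>0$ such that, for every rule with $\mathrm{Reg}(T)\le KT^\beta$ for all $T\ge1$, a camouflaged giver in the corridor achieves*
$$\Pr\big(\tau>\exp(e^{cL})\big)\ge1-1/L .$$

*Proof.* See Appendix A.4.

**Theorem 4.6 (Separate Parameters).** *Let Assumption 4.1 hold and let $\chi(0),\chi(1)$ be orthonormal. Set $w_t=0$ at the times $\lceil F(i)\rceil$, $i=1,2,\dots$, and $w_t=1$ otherwise. This rule has regret $O(f(T))$. In every environment with the orchard at distance $L$, and against every giver, $\tau\le\lceil F(9^L)\rceil$ with probability at least $1-1/L$.*

*Conversely, for every $\chi$ and every rule with regret at most $Kf$, some such environment and giver force $\tau>F(1.9^L)$ with probability at least $1-1/L$.*

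*Proof.* See Appendix A.5.

## 5 Analysis

### 5.1 Explicit Rates

If $f(T)=\Theta(T^\beta)$, then $\log F^{\circ k}(L)=\beta^{-k}(\log L+O(1))$. If $f(T)=\log(1+T)$, then $F(y)=e^y-1$. The best worst-case lock-in times are therefore as follows.

| Policy | Regret $O(\log T)$ | Regret $O(T^\beta)$ |
|---|---|---|
| Refusal-blind | tower of height $L\pm O(\log L)$ | $\exp(\beta^{-L\pm O(\log L)})$ |
| Shared parameters | at least $\exp(2^{\Omega(L)})$ | at least $\exp(2^{\Omega(L)})$ |
| Separate parameters | $\exp(2^{\Theta(L)})$ | $2^{\Theta(L)}$ |

### 5.2 Consequences for AGiR

AGiR moves its weight in proportion to the difference between a reward-gift angle and a baseline. The implemented baseline is the average of this angle over parallel environments. Before any harvest, all these angles are zero, so the weight stays at the uniform value drawn at the start of the episode.

In our model, AGiR before its first harvest is thus the rule with independent uniform weights. Its expected step in the reference task is at least $\eta/8$. By Lemma A.1, its first $t$ steps sum to $\Omega(t)$ except with probability $e^{-\Omega(t)}$. Lemma A.2 then gives regret $O(\log T)$ for a refusal-blind policy, and Lemma A.4 gives regret $O(T^{1-\kappa/2})$ for shared parameters. Theorems 4.2 and 4.5 apply in the respective cases.

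### 5.3 Lock-In versus Specialization

Byeon et al. ask for a criterion that separates over-reliance from legitimate specialization. In the reference task, cleaning forever is optimal. In the corridor, the agent misses an orchard whose reward can be arbitrarily large. Yet up to the times in Theorems 4.2 and 4.5, the two reward-gift histories are within total variation distance $1/L$. A criterion that works sooner must use further information, such as states or actions.

## 6 Conclusion

For a refusal-blind two-action REINFORCE learner, each further step to the reward costs essentially one more application of the inverse regret function. No refusal rule avoids this against a strategic giver, and annealing attains it. Reserving parameters for full refusal replaces the iteration by a single application.

## References

[1] W. Byeon, S. Kim, J. Jeon, W. Kim, Y. Sung. AGiR: Mitigating gift over-reliance in mixed-motive games. NeurIPS, 2026.

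[2] A. Lupu, D. Precup. Gifting in multi-agent reinforcement learning. AAMAS, 2020.

[3] J. Yang et al. Learning to incentivize other learning agents. NeurIPS, 2020.

[4] R. Willis, Y. Du, J. Z. Leibo, M. Luck. Resolving social dilemmas with minimal reward transfer. arXiv:2310.12928.

[5] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.

[6] J. Mei et al. Understanding the effect of stochasticity in policy optimization. NeurIPS, 2021.

[7] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.

[8] S. Robertson et al. REINFORCE converges to optimal policies with any learning rate. NeurIPS, 2025.

[9] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[10] S. Koenig, R. G. Simmons. Complexity analysis of real-time reinforcement learning. AAAI, 1993.

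[11] X. Zhang, Y. Ma, A. Singla, X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. ICML, 2020.

[12] T. Franzmeyer et al. Illusory attacks: Information-theoretic detectability matters in adversarial attacks. ICLR, 2024.

[13] H. Robbins. Some aspects of the sequential design of experiments. Bulletin of the AMS, 1952.

[14] A. P. Badia et al. Never give up: Learning directed exploration strategies. ICLR, 2020.

## A Proofs for Theoretical Analysis

### A.1 Preliminaries

Setting the orchard's reward to zero does not change the law of $\tau$, so we do this throughout. In the proofs of the theorems, $\delta=L^{-3}$.

**Lemma A.1.** *Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sum_{t\le n}X_t\ge\tfrac12\sum_{t\le n}m_t-\log(1/\delta)\quad\text{for all }n.$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le n}(m_t/2-X_t)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

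For gifts in $\{0,1\}$, define the *clock* $U_t=\sum_{i<t}h_i$ and the hitting time $\sigma(u)=\min\{t:U_t\ge u\}$. The *spending* over a set of episodes is the sum of $h_t$ over those that start at gate $1$.

For a camouflaged giver, reveal $w_t$ and $G_t$ before the trajectory. Given $G_t=1$, the episode starts at gate $1$ with probability $p_t/\mu_t\ge2p_t$. Consider any set of episodes whose membership is decided by the past and $w_t$. By Lemma A.1, with probability at least $1-\delta$, its running totals always satisfy
$$\text{spending}\ \ge\ \sum p_th_t-\log(1/\delta). \tag{2}$$

**Lemma A.2.** *For a refusal-blind policy, let $\theta$ be the log-odds of an action and let $\Psi=\theta+e^\theta-1$. Reinforcing this action with step $h\in[0,1]$ increases $\Psi$ by an amount in $[h,2h]$. If $\Psi\ge0$, the other action has probability in $\big[\frac1{2+\Psi},\frac2{4+\Psi}\big]$.*

*Proof.* The log-odds increase by $d=h/(1+e^\theta)$, and $d\le e^d-1\le2d$. This gives the first claim. The second follows from $e^\theta-1\le\Psi\le2(e^\theta-1)$ for $\theta\ge0$. ∎

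Consequently, when all steps are nonnegative, an action has probability at least $1/(2+2u)$ if the other action has received total step at most $u$. In the reference task,
$$\frac1{2+2U_t}\le x_t\le\frac2{4+U_t}. \tag{3}$$

### A.2 Proof for Theorem 4.2

In *lesson $j$*, the giver pays in the corridor exactly when the agent turns back at gate $j$. Such a payment reinforces passing at gates $1,\dots,j-1$ and turning back at gate $j$. Deeper gates do not change.

**Lemma A.3.** *Suppose lesson $j$ starts when the pass probabilities of gates $1,\dots,j-1$ have product at least $1/2$, and turning back at gate $j$ has probability at least $1/z$. With conditional probability at least $1-2\delta$, the following holds throughout the lesson, including at its end. If the clock has advanced by $u\ge128z/\delta$, then the pass probability of gate $j$ is at most $64/u$.*

*Proof.* Let $q$ be the probability of turning back at gate $j$. The quantity $Y=(1-q)/q$ starts at most $z$ and never increases during the lesson. Also $p_t\ge q/8$.

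Given $G_t=1$, a corridor payment has probability at least $q/4$, and it decreases $Y$ by
$$Y\big(1-e^{-h_t(1-q)}\big)\ge Yh_t(1-q)/2 .$$
While $q<1/2$, the expected decrease is therefore at least $(1-q)^2h_t/8\ge h_t/32$. The total clock advance in such episodes has expectation at most $32z$. By Markov's inequality it is at most $32z/\delta\le u/4$, except with probability $\delta$.

Once $q\ge1/2$, we have $p_t\ge1/16$. By (2), the subsequent spending is at least $3u/64-\log(1/\delta)\ge u/32$, except with probability $\delta$. Lemma A.2 gives the claim. ∎

**Step 1: Scales.** Let $M=L^{4/(1-b)}$ and $\omega(T)=T/f(T)$. The function $\omega$ is nondecreasing and at least $1$, and $\omega(MT)\ge L^4\omega(T)$ for $T\ge T_0$.

Assumption 4.1 gives $F(y)=\Omega(y^{1/b})$. We can therefore choose $y_0=L^{O(1)}$, with $y_0\ge L$, such that $F(y)\ge My$ for all $y\ge y_0$. Define
$$y_k=F^{\circ k}(y_0),\qquad t_k=M^2y_k,\qquad u_k=\omega(t_k)/L^4 .$$
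Then
$$u_0\ge L^4,\qquad u_k\ge L^4u_{k-1},\qquad f(t_k)\le M^{2b}y_{k-1}=t_{k-1}/L^8. \tag{4}$$
Put $m=L-\lceil\log_2(2Mt_0/\delta)\rceil=L-O(\log L)$.

**Step 2: The clock must advance.** Let $u,T\ge1$. If $\sigma(u)>T$, then (3) gives $x_t\ge1/(4u)$ for all $t\le T$. By camouflage, $\mathbb E\sum_{t\le T}x_t\le Kf(T)$. Hence
$$\Pr(\sigma(u)>T)\le 8Ku/\omega(T).$$
For each $k\ge1$, except with probability $2\delta$,
$$\sigma(u_k)\le t_k\qquad\text{and}\qquad\sigma(L^4u_{k-1})\le Mt_{k-1}. \tag{5}$$

**Step 3: Leading the agent out.** The giver first runs lessons $2,3,\dots,m$. Each ends when its spending reaches $D=8L$, so each spends less than $D+1$.

At the start of lesson $j$, turning back at gate $j-1$ has received total step at most $D+1$. Passing there has probability at least $1/(2D+4)$, so its value of $\Psi$ is at least $-1-\log(2D+3)$. The lesson raises this value to at least $4L$, which makes the pass probability at least $1-1/(2L)$. Lessons at deeper gates only increase it.

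Throughout lesson $j$, gates $1,\dots,j-2$ are therefore all passed with probability at least $1/2$. Turning back at gate $j$ also has probability at least $1/2$. Thus $p_t\ge1/(16(2D+4))$ during the whole phase. By (2), except with probability $\delta$, the clock stays at most
$$16(2D+4)\big(L(D+1)+\log(1/\delta)\big)<u_0$$
during the phase. Together with (5), this shows that the phase ends before the clock reaches $u_0$.

**Step 4: Walking the agent back.** For $k=1,\dots,m$, the giver runs lesson $j_k=m+1-k$ until the clock reaches $u_k$. After these lessons it makes no corridor payments.

When lesson $j_k$ starts, the clock is at most $u_{k-1}+1$, and all earlier gates have pass probability at least $1-1/(2L)$. Lemma A.3 therefore applies with $z=3u_{k-1}$. If $U_t\ge L^4u_{k-1}$, the advance within the lesson is at least $U_t/2\ge128z/\delta$. Moreover, gate $j_k$ never changes after this lesson. Except with probability $2\delta$, its pass probability is thus at most
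$$\begin{cases}128/U_t\le512\,x_t,&\sigma(L^4u_{k-1})\le t<\sigma(u_k),\\[2pt] 128/u_k,&t\ge\sigma(u_k).\end{cases} \tag{6}$$

**Step 5: Counting visits.** Let $A_k$ count the episodes $t\le t_k$ that pass gate $j_k$ while its pass probability is at most $512x_t$. Let $B_k$ count the passes, among the first $2Mt_k$ visits to this gate, made while its pass probability is at most $128/u_k$. Then
$$\mathbb EA_k\le512Kf(t_k),\qquad \mathbb EB_k\le256ML^4f(t_k).$$
By Markov's inequality and (4), except with probability $\delta$,
$$A_k+B_k\le ML^8f(t_k)\le Mt_{k-1}. \tag{7}$$

Let $V_k$ be the number of visits to gate $m+1-k$ in the first $t_m$ episodes, so that $V_m\le t_m$. Suppose $V_k\le2Mt_k$. By (5), at most $Mt_{k-1}$ passes of gate $j_k$ occur before time $\sigma(L^4u_{k-1})$. By (5) and (6), every later pass up to episode $t_m$ is counted by $A_k$ or $B_k$. Hence (7) gives $V_{k-1}\le2Mt_{k-1}$. By induction, $V_0\le2Mt_0$.

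Gates $m+1,\dots,L$ are never updated. One of the first $2Mt_0$ visits to gate $m+1$ therefore reaches the orchard with probability at most $2Mt_02^{-(L-m)}\le\delta$. All failure probabilities sum to at most $(5m+2)\delta\le1/L$. Outside these events, $\tau>t_m\ge F^{\circ m}(L)$. ∎

### A.3 Proof for Theorem 4.3

Since $f$ is sublinear, the concave function $v$ is not constant, so $v(1)>v(0)$. The weights are nonincreasing and lie in $[0,1]$. Their partial sums $W_i=\sum_{t\le i}w_t$ satisfy $1+W_i=\Theta(v(i))$.

**Step 1: Regret.** In the reference task, a gift has conditional probability at least $1/4$. For $z,h\in[0,1]$, we have $z^h\le1-(1-z)h$. By (3),
$$\mathbb Ex_t\le\mathbb E\frac2{1+U_t}=2\int_0^1\mathbb Ez^{U_t}\,dz\le2\int_0^1e^{-(1-z)\eta W_{t-1}/4}\,dz=O\!\left(\frac1{v(t-1)}\right).$$
Summing over $t\le T$ gives $O(f(T))$.

**Step 2: One state.** Fix a state $s_j$ on the path. Let $q_i$ be the probability of its path action at its $i$-th visit. Put $Z_i=1/q_i$, with $Z_i=0$ if that visit never occurs. The visit takes place in an episode $t\ge i$, so its step has absolute value at most $w_i$.

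Write $q=q_i$ and $w=w_i$, and let $\theta$ be the action's log-odds, so that $Z_i=1+e^{-\theta}$. Whatever the giver does, the updated value $\theta'$ satisfies
$$\mathbb E[e^{-\theta'}\mid\text{past}]\le e^{-\theta}\big(qe^{w(1-q)}+(1-q)e^{wq}\big)\le e^{-\theta}\big(1+4wq(1-q)\big)\le e^{-\theta}+4w .$$
Hence $\mathbb EZ_i\le2+4W_{i-1}\le Cv(i)$ for a constant $C$.

Fix $N$ with $f(N)\ge L^5$, and let $A=\sum_{i\le N}1/v(i)\ge f(N)-1$. Except with probability $\delta$, Markov's inequality gives $\sum_{i\le N}Z_i/v(i)^2\le CA/\delta$. If at least $N$ visits occur, Cauchy–Schwarz then gives
$$\sum_{i\le N}q_i\ge\frac{A^2}{\sum_{i\le N}Z_i/v(i)^2}\ge\frac{\delta A}{C}.$$
By Lemma A.1, except with a further probability $\delta$, the number of these visits that continue to $s_{j+1}$ is at least
$$\frac{\delta A}{8C}-\log(1/\delta)\ge\frac{f(N)}{L^4}.$$

**Step 3: Composition.** Let $M=L^{4/(1-b)}$ and $N_k=F^{\circ k}(ML)/M\ge L$. Assumption 4.1 gives
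$$f(N_{k+1})\ge M^{-b}f(MN_{k+1})=L^4N_k\ge L^5 .$$
By Lemma A.1, the first $MN_L$ episodes visit $s_1$ at least $N_L$ times, except with probability $\delta$. Apply Step 2 to each $s_j$ with $N=N_{L+1-j}$. Except with probability $(2L+1)\delta\le1/L$, these episodes reach the orchard, so $\tau\le F^{\circ L}(ML)$.

Finally, $F(y)\ge2y$ for $y\ge L$, so $ML\le F^{\circ\lceil\log_2M\rceil}(L)$. ∎

### A.4 Proof for Theorem 4.5

The rule can now train the policy at one weight and act at another. We therefore keep the earlier gates near their initial parameters, and confine each lesson to nearly equal weights.

**Lemma A.4.** *Let Assumption 4.4 hold. Suppose $\|\theta_s\|\le R$ and, from then on, only one action at $s$ is reinforced, with steps in $[0,1]$ of total $u$. At every weight, the probability of the other action is nonincreasing and at most $2e^{2R}u^{-\kappa}$. If $R=0$, it is also at least $\frac12(1+2u)^{-1/\kappa}$.*

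*Proof.* An update adds $hq\chi(w)$ to the parameter of the reinforced action, where $q$ is the current probability of the other action. This increases its log-odds at every weight. Let $S$ be the running sum of $hq$. All these log-odds lie in $[\kappa S-R,\,S+R]$.

Since $q\ge\frac12e^{-S-R}$, each update increases $e^S$ by at least $he^{-R}/2$. Thus $e^S\ge ue^{-R}/2$, and the other action has probability at most $e^{R-\kappa S}\le2e^{2R}u^{-\kappa}$.

If $R=0$, then $q\le e^{-\kappa S}$, so each update increases $e^{\kappa S}$ by at most $2h$. Hence $\frac12e^{-S}\ge\frac12(1+2u)^{-1/\kappa}$. ∎

**Step 1: Windows.** Set
$$a=\frac{\kappa(1-\beta)}2,\qquad\gamma=\frac{\kappa a}{18},\qquad\varepsilon=\frac a{36},\qquad m=\Big\lfloor\frac{\varepsilon\gamma L}{2(4+\Lambda)}\Big\rfloor\le\frac L2 .$$
For $1\le k\le m$, define
$$n_k=\exp\big(\varepsilon L(1+\gamma)^{k-1}\big),\qquad u_k=n_k^9,\qquad T_k=u_k^{1/a},\qquad R_k=k(2+\Lambda),$$
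with $u_0=R_0=0$. Since $\log n_k\ge\varepsilon\gamma kL$,
$$(4e^{R_k})^m\le\sqrt{n_k}\qquad\text{and}\qquad 2e^{2R_k}\le n_k^{\kappa/2}. \tag{8}$$

*Window $k$* consists of the episodes with $u_{k-1}\le U_t<u_k$. If $\sigma(u_k)>T_k$, Lemma A.4 gives $x_t\ge\frac12(3u_k)^{-1/\kappa}$ for all $t\le T_k$. Camouflage and the regret bound imply
$$\Pr(\sigma(u_k)>T_k)=O\big(T_k^{-(1-\beta)/2}\big)\le\delta. \tag{9}$$

**Step 2: Selecting a bin.** Fix $k$ and write $n=n_k$. Split $[0,1]$ into at most $2n^2$ bins of width at most $n^{-2}$. The clock of a bin is the sum of $h_t$ over the episodes of window $k$ whose weights lie in it.

The giver privately draws $J$ uniformly from $\{1,\dots,\lfloor n^3\rfloor\}$ in advance. It selects the first bin whose clock reaches $3n^3J$. If the window is completed, the bin clocks sum to at least $u_k-u_{k-1}-1\ge n^9/2$, so a bin is selected for every $J$.

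Call $J$ bad if the selected bin's final clock is below $3n^3(J+1)$. For a fixed stream, each bin accounts for at most one bad value. The stream is independent of $J$ by (1). Thus $J$ is bad with probability at most $2n^2/\lfloor n^3\rfloor\le\delta$. Otherwise, the selected bin's clock advances by at least $2n^3$ after its selection.

**Step 3: A balanced lesson.** The target of window $k$ is gate $j=m+1-k$. Assume inductively that $\|\theta_i\|\le R_{k-1}$ for all $i\le j$, with parameters oriented toward turning back. Each update has the form $c\,\chi(w_t)$ with $|c|\le h_t$. For $i<j$, let $S_i$ be the sum of the coefficients $c$ at gate $i$ in this window.

The giver pays in the corridor only after selecting a bin, and only when $w_t$ lies in that bin. It pays for turning back at the first gate $i<j$ with $S_i<-1$, or at gate $j$ if there is none. Let $P_i$ be the spending on turning back at gate $i$. The lesson stops when $P_j\ge n$, when $\sum_iP_i>n^2-1$, or when the window ends.

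The sum $S_i$ decreases only when $S_i\ge-1$ and increases only when $S_i<-1$. Hence $S_i\in[-2,0]$. Total spending is at most $n^2$, so replacing every $\chi(w_t)$ by its value at one point of the bin changes the total update by at most $\Lambda$. Thus $\|\theta_i\|\le R_k$ for all $i<j$ throughout the window, which continues the induction.

Both actions at these gates therefore have probability at least $q=e^{-R_k}/2$. So does turning back at gate $j$. For $i<j$,
$$0\ge S_i\ge qP_i-\sum_{l>i}P_l .$$
Backward induction on $i$ and (8) give
$$\sum_iP_i\le(2/q)^mP_j\le\sqrt n\,(n+1)<n^2-1 ,$$
so the second stopping condition never applies.

Also, $p_t\ge q^m/4\ge1/n$ in every episode of the lesson whose weight lies in the bin. By (2), except with probability $\delta$, a bin-clock advance of $2n^3$ within the lesson would cause spending above $n^2$. Outside the failure events so far, the lesson therefore ends with $P_j\ge n$.

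By Lemma A.4 and (8), gate $j$ then has pass probability at most $n_k^{-\kappa/2}$ at every weight. It is never updated again.

**Step 4: Counting harvests.** Gates beyond $m$ remain uniform. If all earlier lessons succeeded, an episode of window $k$ reaches the orchard with probability at most
$$2^{-(L-m)}\prod_{i<k}n_i^{-\kappa/2}=2^{-(L-m)}\Big(\frac{n_1}{n_k}\Big)^{\kappa/(2\gamma)}=\frac{2^{-(L-m)}e^{L/4}}{T_k}.$$
Over at most $T_k$ episodes, this sums to at most $2^{-L/2}e^{L/4}\le\delta$. Together with (9), Step 2 and Step 3, the failure probabilities total at most $4m\delta\le1/L$. Outside these events,
$$\tau\ge\sigma(u_m)>u_m=\exp\big(9\varepsilon L(1+\gamma)^{m-1}\big).$$
Since $m=\Theta(L)$, the theorem follows. ∎

### A.5 Proof for Theorem 4.6

Since $F'\ge1$, the times $\lceil F(i)\rceil$ are distinct, and at most $f(T)$ of them are at most $T$. On the other episodes, the learner is the refusal-blind learner with $w\equiv1$. Their regret is $O(\log(1+T))$ by Theorem 4.3 with $v(t)=1+t$. This is $O(f(T))$, because concavity gives $v(t)=O(1+t)$ for every admissible $v$.

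Before the first harvest, every update is a multiple of $\chi(1)$, so the policy at weight zero stays uniform. Each zero-weight episode reaches the orchard with probability at least $8^{-L}/4$. All of the first $9^L$ such episodes fail with probability at most $\exp(-(9/8)^L/4)\le1/L$.

For the converse, start every corridor episode at gate $1$, and pay $1$ with probability $1/2$ for turning back there. Gate $1$ is then the reference task, and no other gate is ever updated. Hence $\Pr(\tau\le T)\le2^{1-L}Kf(T)$, which is at most $1/L$ for $T=F(1.9^L)$. ∎

## B Limitations and Future Work

The lower bounds use the fact that an unrewarded episode causes no update. They do not cover critics, entropy bonuses, or parameters shared across states. In particular, they neither predict nor contradict the PPO experiments in [1].

Our giver changes its payments over time and observes the learner's policy and weights. The optimal trade-off against fixed gifting functions is not determined here.

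Theorem 4.5 is only a lower bound, and it assumes that the policy reads one weight per episode. Finally, the upper bounds guarantee a first harvest and do not address which role the agent adopts afterwards.
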